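# Buffer Stability of Optimization Based Multipath Rate Control: Sharp Thresholds on the Penalty Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipath rate control algorithms of Kar, Sarkar and Tassiulas use only the signs of constraint violations. With vanishing step-sizes, their rates converge to the utility optimum once the penalty constant $\kappa$ exceeds the bound $A$ on marginal utility. We ask whether the buffers stay bounded.

For the end-to-end algorithm with constant step-size, suppose that at each link a fraction $\beta$ of the paths keep a positive rate. Without feedback delay, the exact worst-case threshold for bounded backlog is $\kappa=(2+1/\beta)A$. With delays, if the paths counted by $\beta$ also share a round-trip delay, the exact threshold is $3A/\beta$, however long that delay is. Above these thresholds the backlog is also bounded for regularly decreasing step-sizes. No $\kappa$ suffices for all networks: for each $\kappa>A$ there is a network on which, for every regularly vanishing step-size sequence and every initial condition, the rates converge and a backlog diverges. In the hop-by-hop algorithm this happens to the relay buffer of a two-link line, for every $\kappa>A$ with at most one exception.

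**Keywords**

Congestion Control, Multipath Routing, Binary Feedback, Queue Stability, Feedback Delay.

## I. INTRODUCTION

A rate control algorithm should steer the rates to a good operating point, and it should keep the network from filling up with data on the way. Neither property implies the other. A backlog is a *sum* of excess rates, and this sum can diverge while its terms tend to zero.

In price-based algorithms [9] the two properties are closely linked, because a link price is driven by the accumulated excess rate. The algorithms of Kar, Sarkar and Tassiulas [8] keep no such account. A link reports only whether its load exceeds its capacity, and a relay reports only the sign of inflow minus outflow. This is why their messages are so short. It also means that the feedback regulates how *often* a constraint is violated, and not by *how much*. The analysis in [8] concerns rates, and there every penalty constant $\kappa$ above the utility slope bound $A$ is adequate.

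In this paper we ask which values of $\kappa$ keep the backlog bounded. For the end-to-end algorithm we determine the worst-case threshold exactly, both with and without feedback delay. If every path carries traffic and the paths on each link have a common round-trip delay, the threshold is $3A$. It does not depend on the topology, the number of users or the length of the delay. Idle paths and unequal delays raise it, and we determine by how much. For the hop-by-hop algorithm, increasing $\kappa$ does not help even on a line.

The main tool is an inequality for scalar sequences under delayed sign feedback (Lemma 8), proved by matching each run of congested slots with the run of rate decreases that it later causes.

Sections II and III treat the end-to-end and hop-by-hop algorithms. Section IV discusses earlier work, and Section V concludes. The proofs are in the appendices.

## II. BUFFERS UNDER END-TO-END CONTROL

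### A. Problem Formulation

Link $l$ has capacity $c_l$, and session $j$ sends at rate $y_p\ge0$ on each of its paths $p$. Its utility $U_j$ is a concave, increasing, bounded function of its total rate, with $U_j'\le A$. The goal is to maximize total utility subject to the capacities. Throughout, $\kappa>A$.

We allow fixed integer delays. The rate of path $p$ reaches link $l$ after $f_{lp}\ge0$ slots, and the indicator of $l$ returns after $g_{lp}\ge0$ slots. The *round-trip delay* of $p$ at $l$ is $f_{lp}+g_{lp}$. The excess load and congestion indicator in slot $n$ are

$$z_l^n=\sum_{p\ni l}y_p^{\,n-f_{lp}}-c_l,\qquad e_l^n=\mathbf 1\{z_l^n>0\}.\tag{1}$$

For a path $p$ of session $j$, with $U_j'$ evaluated at the current session rate,

$$y_p^{n+1}=\Big[y_p^n+\lambda_n\Big(U_j'-\kappa\sum_{l\in p}e_l^{\,n-g_{lp}}\Big)\Big]_+ .\tag{2}$$

With zero delays this is the first algorithm of [8]. In that case, by Theorem 1 of [8], the distance from $y^n$ to the optimal set tends to zero if $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

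We call the step-sizes *regular* if they are nonincreasing, $\sum\lambda_n=\infty$ and $\lambda_{n+1}/\lambda_n\to1$. They are *regularly vanishing* if also $\lambda_n\to0$. Constant step-sizes are regular, and $\lambda_n=\Lambda n^{-q}$ is regularly vanishing for $0<q\le1$.

The *backlog* of link $l$ is defined by

$$Q_l^{n+1}=[Q_l^n+z_l^n]_+ .\tag{3}$$

As usual, (3) offers the source rates to every link of a path. In a fluid network without propagation delay, this loses nothing. Under any scheduling, at least $Q_l$ units of admitted traffic have yet to cross $l$. Conversely, suppose all $Q_l$ are bounded. Then giving priority to the traffic nearest its origin bounds the physical queues, by induction on the hop number (compare [6]).

A path is *active* if its rate is positive in all sufficiently late slots. With zero delays and regularly vanishing step-sizes, this includes every path that has positive rate in all optimal solutions.

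### B. Stability Analysis

Fix a link, drop its index, and let $N$ be the number of paths through it. Each of the next two theorems assumes regular step-sizes.

**Theorem 1:** *Let all delays be zero, and let $b\ge1$ paths through the link be active. Suppose that*

$$\kappa\ge(2+N/b)A,$$

*with strict inequality unless the step-size is constant. Then the backlog is bounded. If $Q^s=0$ for a sufficiently late $s$, then $Q^{n+1}=[z^n]_+\le NA\lambda_{n-1}$ for all $n\ge s$. For $b=1$, the activity assumption may be replaced by $\kappa\lambda_n\le c/N$ for all large $n$.*

**Theorem 2:** *Let the delays be arbitrary, and let $b\ge1$ active paths through the link have the same round-trip delay $D$ at it. Suppose that*

$$\kappa\ge 3AN/b,$$

*with strict inequality unless the step-size is constant. Then the backlog is bounded. For every sufficiently late $s$ with $z^{s-1}\le0$,*

$$Q^n\le Q^s+4(D+1)^2NA\lambda_s\qquad\text{for all }n\ge s .$$

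Nothing is assumed about the rest of the network. The order $D^2$ is necessary. On a single link with utilities of slope $A$ and common delay $D$, a start from zero rates builds a backlog of at least $D(D+1)NA\lambda/2$ before any feedback takes effect.

The next result shows that a link which continues to restrain its users also clears its initial backlog.

**Proposition 3:** *Suppose the inequality in Theorem 1 or Theorem 2 is strict, and $\sum_n\lambda_ne^n=\infty$. Then $Q^n=0$ infinitely often. If also $\lambda_n\to0$, then $Q^n\to0$.*

These three statements are proved in Appendices I and II.

### C. Sharpness of the Thresholds

Neither threshold can be lowered, for any value of $b/N$.

**Theorem 4:** *Let $\beta\in(0,1]$ be rational. In each of the following cases there is a network of single-path sessions on which, for every sufficiently small constant step-size, (1)–(2) has a periodic trajectory with a linearly growing backlog.*

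*(a) $\kappa<(2+1/\beta)A$. All delays are zero, and at least a fraction $\beta$ of the paths through each link are active.*

*(b) $\kappa<3A/\beta$. All paths are active, and at each link at least a fraction $\beta$ of them have zero round-trip delay.*

The proof is in Appendix III. A single link already shows the effect of unequal delays. Let $\kappa=KA$ with $K\ge3$ an integer. Take $K$ users of slope $A$ with round-trip delays $0,0,1,\dots,K-2$. In units of $\lambda A$, the excess load can repeat the cycle

$$K-\eta,\ -\eta,\ \dots,\ -\eta$$

of length $K$, for any $\eta\in(0,1)$. Its sum is positive. The staggered decreases cancel the increases, so the load never falls far enough to repay the overshoot.

### D. Instability from Every Initial Condition

Theorem 4 uses particular initial rates and a constant step-size. Instability also occurs in exactly the regime where the rates are known to converge.

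**Theorem 5:** *For every $\kappa>A$ there are a network with zero delays and smooth, strictly concave utilities, a link $l$ and a constant $\gamma>0$ with the following property. For every initial condition and all regularly vanishing step-sizes, the rates converge to the unique optimum, while*

$$Q_l^n\ge\gamma\sum_{m<n}\lambda_m\qquad\text{for all large }n .$$

The network is a line with short sessions on each link and many long sessions that have rate zero at the optimum. Whenever no link is congested, the long sessions all probe together. The proof is in Appendix IV.

### E. Discussion

A multipath session may keep many paths that it does not use at the optimum. These paths have no effect on the optimal rates, but they raise the penalty constant needed for bounded buffers. Each one contributes to the overshoot and has almost no rate to give back.

Without delays, and with $\kappa\lambda_n\le c/N$, the choice $\kappa>(N+2)A$ is always safe. Once Theorem 1 gives $Q^{n+1}=[z^n]_+$, the link need not measure its load: it is congested exactly when its buffer is nonempty at the end of the slot.

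## III. BUFFERS UNDER HOP-BY-HOP CONTROL

### A. Problem Formulation

We only need the second algorithm of [8] for one session on a line of $H$ links. Let $x_i$ be the rate assigned to link $i$. Let $\varepsilon_i=\mathbf 1\{x_i>c_i\}$ be its link indicator, and let $\nu_i=\operatorname{sign}(x_i-x_{i+1})\in\{-1,0,1\}$ be the indicator of the relay that follows it. The update is

$$x_i^{n+1}=\big[x_i^n+\kappa\lambda_n(\nu_{i-1}^n-\nu_i^n-\varepsilon_i^n)\big]_+,\tag{4}$$

where $\nu_0^n=U'(x_1^n)/\kappa$ and $\nu_H^n=0$. The last link has capacity 1 and the others have capacity 2. A relay forwards at most the rate assigned to its outgoing link.

### B. Instability Analysis

**Theorem 6:** *Let $H=2$, let $U$ be continuously differentiable with $U'(1)>0$, and let $\kappa>A$ with $\kappa\ne3U'(1)$. There is $\gamma>0$ such that, for every initial condition and all regularly vanishing step-sizes, $x^n\to(1,1)$ and*

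$$\sum_{m<n}(x_1^m-x_2^m)\ge\gamma\sum_{m<n}\lambda_m\qquad\text{for all large }n .$$

*In particular, the relay backlog tends to infinity.*

One might try to avoid this by letting relays forward faster than their assigned rates. On longer lines no forwarding rule helps, because the source itself can send too much.

**Theorem 7:** *Let $H\ge3$, let $U$ be linear and strictly increasing on $[0,2]$, and let $\kappa>A$. For every sufficiently small constant step-size $\lambda$, there are initial rates from which*

$$x_1^n>1+(H-\tfrac52)\kappa\lambda\qquad\text{in every slot.}$$

Both theorems are proved in Appendix V.

### C. Discussion

In Theorem 7 the rates form a staircase that descends toward the bottleneck. Every relay oscillates around a positive mean imbalance, and these imbalances add up along the line. The source's excess is therefore proportional to $\kappa$. Raising the penalty, which stabilizes the end-to-end algorithm, makes this trajectory worse.

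## IV. RELATED WORK

The algorithms, their convergence theory and the constant $A$ come from [8], which builds on the subgradient method of Poljak [12]. We know of no earlier analysis of their backlog.

Additive increase and decrease under binary feedback appears in Chiu and Jain [4]. Queue oscillations under delayed binary feedback were studied by Bolot and Shankar [2], Fendick, Rodrigues and Weiss [5], and Bonomi, Mitra and Seery [3]. In those works the feedback reports the state of the queue, so a growing queue suppresses the sources. Here the controller never sees the queue. Loguinov and Radha [11] study the overshoot caused by simultaneous probing at one bottleneck. Shakkottai, Srikant and Meyn [13] bound the peak rate at one link under heterogeneous delays. Andrews and Slivkins [1] construct persistent oscillations for TCP-like control in networks. Theorems 1, 2 and 4 concern a different quantity, the signed sum of overshoots and undershoots, and give its exact stability threshold over all networks.

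Yu and Neely [16] and Wang and Shroff [15] obtain asymptotically optimal utility with bounded queues for joint routing and rate control. Their methods exchange real numbers derived from virtual queues. For fixed path sets without delay, Theorem 1 and [8] give exact optimality with bounded backlog using one indicator bit per link. Proposition 3 shows that the backlog can even tend to zero.

Another standard remedy is to signal congestion below the true capacity, as in virtual queue schemes [10]. Our results determine when the end-to-end algorithm needs no such margin.

The proof of Theorem 7 borrows an idea from parallel chip-firing, where a firing pattern without clumps propagates along a tree with unit delay per edge; see Jiang, Scully and Zhang [7].

## V. DISCUSSION AND CONCLUSION

Under sign feedback, convergence of the rates and stability of the buffers have different thresholds. For the end-to-end algorithm, $\kappa>A$ gives convergence. In the worst case, bounded buffers require $(2+1/\beta)A$ without delays and $3A/\beta$ with them. For the hop-by-hop algorithm, no large value of $\kappa$ protects even a single relay.

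Our thresholds are exact over classes of networks, and a particular network may be stable below them. We have not determined whether a bound on path length permits a threshold independent of the number of idle paths. Nor have we found a way to stabilize the hop-by-hop algorithm without adding state or a margin.

## APPENDIX I: AN INEQUALITY FOR DELAYED SIGN FEEDBACK

**Lemma 8:** *Let $D\ge0$ be an integer, and let $w_0,w_1,\dots$ be real with $w_0\le0$. Call $n$ marked if $n-D-1\ge1$ and $w_{n-D-1}>0$. Suppose that $w_n\le w_{n-1}-2$ for marked $n$, and $w_n\le w_{n-1}+1$ for all other $n\ge1$. Then*

$$\sum_{n=1}^tw_n\le3(D+1)^2\qquad\text{for all }t.$$

*Proof:* We may assume $w_t>0$. Redefine each $w_n$ with $n>t$, in order, as the largest nonpositive value that the hypothesis allows. No index beyond $t+D+1$ is marked. Thus $w_{t+i}\ge-2i$ for $1\le i\le D+1$, and afterwards the sequence rises by 1 per step until it reaches 0. Hence

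$$\sum_{n>t}w_n\ge-(D+1)(D+2)-(2D+1)(D+1)=-3(D+1)^2 .$$

It remains to show $\sum_{n\ge1}w_n\le0$.

Consider the maximal runs of positive terms and the maximal runs of marked indices. The latter are translates of the former, so the two families have the same lengths. Write $\Delta(\ell)=\ell(\ell+1)/2$. The sequence decreases along a marked run. Such a run therefore consists of $r\ge0$ positive terms followed by $m\ge0$ nonpositive terms.

*Positive terms.* The $i$th term of a positive run is at most $i$ minus three times the number of marked indices among its first $i$. The $r$ positive terms of a marked run lie in a single positive run. So the positive terms sum to at most

$$\sum_{\text{positive runs}}\Delta(\ell)-3\sum_{\text{marked runs}}\Delta(r),$$

where $\ell$ denotes the length of the run.

*Nonpositive terms.* Take a marked run with $m\ge1$, and let $j$ be its first nonpositive index.

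- If $w_{j-1}\le1$, its nonpositive terms are at most $-1,-3,\dots$, and they sum to at most $-m^2$.
- If $w_{j-1}>1$, then $j-1$ ends a positive run of length at least 2. The nonpositive terms are at most $0,-2,\dots,-2(m-1)$. For $m\ge2$ we also include the next term, which is unmarked and at most $3-2m\le1-m$. The sum is at most $1-m^2$. We charge the extra 1 to the positive run ending at $j-1$.

No term is used twice and no positive run is charged twice. Discarding the other nonpositive terms, we get

$$\sum_{n\ge1}w_n\le\sum_{\text{positive runs}}\big(\Delta(\ell)+\mathbf 1\{\ell\ge2\}\big)-\sum_{\text{marked runs}}\big(3\Delta(r)+m^2\big).$$

Now

$$3\Delta(r)+m^2-\Delta(r+m)=\Big(r-\frac{m-1}2\Big)^2+\frac{m^2-1}4 .$$

This integer equals $r^2+r$ for $m=0$, equals $r^2$ for $m=1$, and is positive for $m\ge2$. It is thus at least $\mathbf 1\{r+m\ge2\}$. Pairing each positive run with its translate completes the proof. $\square$

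## APPENDIX II: PROOFS OF THEOREMS 1 AND 2 AND PROPOSITION 3

A link is uncongested infinitely often. Otherwise the rates of all its paths would fall to zero, since $\kappa>A$ and $\sum\lambda_n=\infty$.

**Proof of Theorem 1:** For large $n$ the hypothesis gives

$$(N+b)A\lambda_{n-1}\le b(\kappa-A)\lambda_n .\tag{5}$$

Let $z^{n-1}\le0<z^n$. Every path through the link satisfies

$$y^n\le y^{n-1}+A\lambda_{n-1},\qquad y^{n+1}\le[y^n-(\kappa-A)\lambda_n]_+ .$$

By (5), $A\lambda_{n-1}\le(\kappa-A)\lambda_n$, so $y^{n+1}\le y^{n-1}$. Hence $y^n+y^{n+1}-2y^{n-1}\le A\lambda_{n-1}$. On an active path the projection does not act, and this bound improves to $2A\lambda_{n-1}-(\kappa-A)\lambda_n$. Summing over paths,

$$z^n+z^{n+1}\le(N+b)A\lambda_{n-1}-b(\kappa-A)\lambda_n\le0 .\tag{6}$$

Also $z^n\le NA\lambda_{n-1}$. So every late congested slot is followed by an uncongested slot that removes all it added, which proves the backlog claims.

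Finally, if $\kappa\lambda_n\le c/N$, then in a congested slot some path has rate above $\kappa\lambda_n$. The improved bound holds for that path, which gives (6) with $b=1$. $\square$

**Proof of Theorem 2:** Every path gains at most $A\lambda$ per update, where $\lambda$ is the current step-size. The $b$ distinguished paths are eventually unaffected by the projection. Since the step-sizes are regular, for large $n$ we have

$$z^{n+1}\le z^n+(NA+o(1))\lambda_n-\kappa b\lambda_ne^{n-D}.\tag{7}$$

The $o(1)$ term is absent when the step-size is constant.

If $\kappa b=3NA$, the step-size is constant and we put $S=NA$. Otherwise choose $S\in(NA,4NA/3]$ with $\kappa b>3S$. Let $k=\kappa b/S$ and $v_n=z^n/(S\lambda_n)$. We claim that for large $n$

$$v_{n+1}\le v_n+1-ke^{n-D}.\tag{8}$$

This is immediate for a constant step-size. In general, (7) shows that during a congested run the load rises for at most $D+1$ steps and then falls by at least $NA\lambda_n$ per step. So late runs have bounded length, and $v_n\le D+2$. Divide (7) by $S\lambda_n$ and multiply by $\lambda_n/\lambda_{n+1}\ge1$. The multiplication can only lower a negative right side, and it raises a positive one by $o(1)$. Since $S>NA$, (8) follows.

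Put $\theta=2/(k-1)\le1$ and $w_n=[v_n]_+-\theta[-v_n]_+$. The map from $v_n$ to $w_n$ preserves signs and has slopes in $[\theta,1]$. By (8), Lemma 8 applies to $w$ started at any late uncongested slot $m-1$. Summation by parts with the nonincreasing weights $\lambda_n$ gives, for all $t\ge m$,

$$\sum_{n=m}^t\big([z^n]_+-\theta[-z^n]_+\big)\le3(D+1)^2S\lambda_m .\tag{9}$$

The same bound therefore holds for $\sum_{n=m}^tz^n$.

By (3), $Q^{t+1}\le Q^s+\max_{s\le m\le t+1}\sum_{n=m}^tz^n$. Since $z^{s-1}\le0$, the maximum is attained at some $m$ with $z^{m-1}\le0$. As $3S\le4NA$, the theorem follows. $\square$

**Proof of Proposition 3:** Suppose $Q^n>0$ for all large $n$. Then the partial sums of $z^n$ are bounded below.

In the setting of Theorem 1, the strict inequality improves (6) to $z^n+z^{n+1}\le-\gamma\lambda_n$ for some $\gamma>0$. Hence $\sum\lambda_ne^n<\infty$.

In the setting of Theorem 2 we have $\theta<1$, so (9) gives $\sum|z^n|<\infty$. By (7), every late congested slot $n$ satisfies $|z^{n+D}|+|z^{n+D+1}|\ge NA\lambda_n$. Again $\sum\lambda_ne^n<\infty$.

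Both conclusions contradict the hypothesis, so the buffer empties infinitely often. Since $Q^s=0$ implies $z^{s-1}\le0$, the bounds of the theorems give $Q^n\to0$ when $\lambda_n\to0$. $\square$

## APPENDIX III: PROOF OF THEOREM 4

All utilities here are linear on $[0,2]$ and are continued in any admissible way. We start with one link, numbered 0, carrying $N$ single-path sessions of slope $u=\kappa/k\le A$. In units of $\lambda u$, a path gains 1 per slot and loses $k$ for each congestion indication, or *hit*, subject to the projection. We may schedule extra hits freely, for the following reason.

**Lemma 9:** *Let $y_p^n=\bar y_p+\lambda u\xi_p^n$, where $\bar y_p\in\{0,1\}$ and $\xi$ is independent of $\lambda$. Suppose these rates follow (1)–(2) on link 0, of capacity $\sum_p\bar y_p$, when some extra hits are added. Suppose $\xi$ and the extra hits have an integer period $T'\ge k$. Then the extra hits can be produced by adding links with zero delays and active one-link sessions. The enlarged network does not depend on the small step-size $\lambda$.*

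*Proof:* For each extra hit in a period, say on path $p$ in slot $t$, append to $p$ a new link of capacity $M+\bar y_p$. Put on it $M$ one-link sessions of slope $\kappa/T'\le A$, each with rate

$$1+\frac{\kappa\lambda}{T'}\Big(\big((n-t-1)\bmod T'\big)-T'+\frac32\Big).$$

The second term equals $\kappa\lambda/(2T')$ when $n\equiv t$, and is at most $-\kappa\lambda/(2T')$ otherwise. If $M\kappa/(2T')>u\max|\xi|$, the new link is congested exactly when $n\equiv t$. The displayed rates then satisfy (2). $\square$

Taking $M$ large ensures the required fraction $\beta$ on the new links. In both constructions below, link 0 is congested exactly in the slots $n\equiv0\pmod T$, and $\eta>0$ is small.

**Part (a).** Choose a rational $k$ with $\max(\kappa/A,2)<k<2+1/\beta$, and let $T=\lceil k\rceil\ge3$. Take $b$ paths with $\bar y_p=1$ and $N-b$ idle paths with $\bar y_p=0$, where $b/N=\beta$. Choose $b$ so that all counts below are integers. Let $Y_n-\eta$ be the total of $\xi_p^n$ over the active paths, and $I_n$ the total over the idle paths. Then $z_0^n/(\lambda u)=Y_n+I_n-\eta$.

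- In slot 0, $Y_0=b$ and every idle path is at level 1. Link 0 hits all paths, giving $Y_1=(2-k)b$ and $I_1=0$.
- For $2\le n\le T-2$, we have $Y_n=(n+1-k)b$. We keep $(k-n-1)b/(n-1)$ idle paths unhit since slot 1, so that they are at level $n-1$, and hold the others at zero by extra hits. One hit suffices to reset an idle path, since its level is below $k-1$. The number kept decreases with $n$ and is at most $(k-3)b<N-b$. So the schedule is possible, and $Y_n+I_n=0$.
- In slot $T-2$ we hit every idle path and distribute $(T-k)b/k$ extra hits among the active paths. Then $Y_{T-1}=I_{T-1}=0$.
- In slot $T-1$ there are no hits, which restores $Y=b$ and idle level 1.

Rotate the extra hits cyclically among the active paths from one period to the next. In $b$ periods each active path gains $Tb$ and receives $Tb/k$ hits. So Lemma 9 applies with $T'=bT$.

The excess loads in a period are $N-\eta,\ (2-k)b-\eta,\ -\eta,\dots,-\eta$. Their sum is $N+(2-k)b-T\eta$, which is positive for small $\eta$.

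**Part (b).** Choose a rational $k$ with $\max(\kappa/A,2/\beta)<k<3/\beta$. Choose $N$ so that $b=\beta N$ and $N/k$ are integers, and put $T=N-b+3$. All paths have $\bar y_p=1$ and zero forward delay. At link 0, $b$ paths have return delay 0, and the others have the distinct return delays $2,\dots,T-2$.

Add extra hits so that the total numbers of hits in slots $0,1,\dots,T-1$ are

$$b,\quad 3N/k-b,\quad N/k,\ \dots,\ N/k,\quad 0 .$$

This is possible because link 0 supplies $b$ hits in slot 0, one hit in each of the slots $2,\dots,T-2$, and no others. The total is $TN/k$. Rotating the extra hits cyclically over $N$ periods makes each rate periodic, so Lemma 9 applies with $T'=NT$.

Starting from $N-\eta$, the excess loads in a period are $N-\eta,\ 2N-kb-\eta,\ -\eta,\dots,-\eta$. Only the first is positive. Their sum is $3N-kb-T\eta$, which is positive for small $\eta$. $\square$

## APPENDIX IV: PROOF OF THEOREM 5

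**Lemma 10:** *Let $\{t_n\}$ be regular, $c>0$ and $B\ge0$. If $X_{n+1}\le\max\{X_n-ct_n,\ (B+o(1))t_n\}$ for large $n$, then $\limsup X_n/t_n\le B$.*

*Proof:* Fix $B'>B$. For large $n$, we have $(B+o(1))t_n\le B't_{n+1}$ and $B'(t_n-t_{n+1})\le ct_n$. So the inequality $X_n\le B't_n$ persists once it holds. If it never held for large $n$, then $X_n$ would fall by $ct_n$ at every late step and tend to $-\infty$, a contradiction. $\square$

**The network.** Put $\alpha=A/(40\kappa)$, and choose $H$ with $(1-\alpha/4)^H<\alpha/20$. Choose $\alpha_1,\dots,\alpha_H\in(\alpha,2\alpha)$ such that $1,\alpha_1,\dots,\alpha_H$ are rationally independent.

The rotation of the $H$-torus by $(\alpha_1,\dots,\alpha_H)$ is uniquely ergodic [14]. Thus the frequency of visits to a finite union of boxes converges to its volume, uniformly in the starting point. So there is an integer $W\ge20/\alpha$ such that any $W$ consecutive points of an orbit satisfy:

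- at most $\alpha W/20$ of them have no coordinate in $[\alpha/8,3\alpha/8]$;
- one of the first $W-6$ lies in $[0.2,0.5]^H$.

Choose integers $N>20W^2/\alpha$ and $M\ge16N/\alpha$. Take links $0,\dots,H$ of capacity 1 in a line. Link 0 has one short session, each other link has $M$ short sessions, and $N$ long sessions cross all links. Every utility is a multiple of $1-e^{-x}$, with slope:

- $\kappa\alpha$ at $x=1$ for the short session on link 0;
- $\kappa\alpha_i$ at $x=1/M$ for the short sessions on link $i\ge1$;
- $\kappa\alpha$ at $x=0$ for the long sessions.

All slopes are below $A$. The link prices $\kappa\alpha,\kappa\alpha_1,\dots,\kappa\alpha_H$ certify that the rates $1$, $1/M$ and $0$ are optimal. The optimum is unique, so the rates converge to it by Theorem 1 of [8].

Write $t_n=\kappa\lambda_n$ and $\alpha_0=\alpha$. Let $G$ be the total long rate. Let $\delta_i$ be the optimal short rate on link $i$ minus the current average short rate there. Link 0 is congested exactly when $G>\delta_0$, and link $i\ge1$ exactly when $G>M\delta_i$. For large $n$,

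$$\delta_i^{n+1}=\delta_i^n-t_n(\alpha_i-e_i^n+o(1)).\tag{10}$$

A link with $\delta_i<0$ is congested, so Lemma 10 gives $\delta_i^n\ge-(\alpha_i+o(1))t_n$. From now on $n$ is large.

**Step 1: every long rate is at most $4t_n$.** Let $X$ be $\delta_1$ plus the largest long rate. A long rate satisfies $y^{n+1}\le[y^n+t_n(\alpha-e_1^n+o(1))]_+$. Since $\alpha_1>\alpha$, (10) gives

$$X_{n+1}\le\max\{X_n-ct_n,\ \delta_1^{n+1}\}$$

for some fixed $c\in(0,\alpha)$.

If link 1 is uncongested, then $\delta_1^{n+1}\le X_n-ct_n$. If it is congested, then $\delta_1^n<G^n/M$, which is at most the largest long rate. In that case

$$\delta_1^{n+1}\le X_n/2+t_n\le\max\{X_n-t_n,\,3t_n\}.$$

Lemma 10 gives $X_n\le(3+o(1))t_n$. With the lower bound on $\delta_1$, this proves the claim.

Call a slot *quiet* if none of the links $1,\dots,H$ is congested in it. A slot with any congestion lowers each long rate by at least $0.9t_n$, or to zero. So five consecutive such slots leave $G=0$.

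**Step 2: quiet slots are rare but recur.** Fix $i\ge1$ and put $w_i=-\delta_i/t_n$. Step 1 gives $G/M\le\alpha t_n/4$. So link $i$ is congested if $w_i>0$, and uncongested if $w_i\le-\alpha/4$. Applying Lemma 10 to $\delta_i$, we get

$$\alpha_i-1-\alpha/4-o(1)\le w_i\le\alpha_i+o(1).$$

Consequently link $i$ is congested if $w_i\bmod1\in(0,\alpha/2)$, and uncongested if $w_i\bmod1\in(0.1,0.9)$.

By (10), the vector $(w_1,\dots,w_H)\bmod1$ follows the rotation with error $o(1)$ over any $W$ slots. By the choice of $W$, each late window of $W$ slots contains at most $\alpha W/20$ quiet slots. It also contains six consecutive quiet slots before its last slot.

**Step 3: $\delta_0^n\le5Wt_n$.** We can have $G^n>0$ only if one of the five preceding slots was quiet. So $G>0$ in at most $\alpha W/4+5\le\alpha W/2$ slots of a window.

Suppose $\delta_0^n>2Wt_n$ at the start of a window. Then $\delta_0$ stays positive throughout the window, so link 0 is congested only when $G>0$. By (10), $\delta_0^{n+W}\le\delta_0^n-\alpha Wt_n/4$. If instead $\delta_0^n\le2Wt_n$, then $\delta_0^{n+W}\le3Wt_n$.

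Apply Lemma 10 along the multiples of $W$. Since $\delta_0$ grows by at most $t_n$ per slot, the claim follows.

**Step 4: each window adds backlog.** Link 0 cannot be congested in six consecutive slots, because after five of them $G=0$ and $\delta_0>0$. So among the six quiet slots there is one with no congestion at all. In the next slot, $G\ge N\alpha t_n/2$.

Therefore the sum of $z_0=G-\delta_0$ over a window starting at $n$ is at least

$$\big(N\alpha/2-5W^2-o(1)\big)t_n\ge W^2t_n .$$

Summing over windows proves the theorem. $\square$

## APPENDIX V: PROOFS OF THEOREMS 6 AND 7

**Proof of Theorem 6:** Iteration (4) is projected subgradient ascent on

$$U(x_1)-\kappa\big(|x_1-x_2|+[x_1-2]_++[x_2-1]_+\big).$$

We have $U(x_1)\le U(\min(x_1,1))+A(|x_1-x_2|+[x_2-1]_+)$, so the unique maximizer is $(1,1)$. The subgradients are bounded, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Hence the iterates converge to this maximizer ([12]; see also Appendix II of [8]). Eventually the projections and $\varepsilon_1$ play no role.

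Put $a=U'(1)/\kappa\in(0,1)$, $t_n=\kappa\lambda_n$, $d_n=(x_1^n-x_2^n)/t_n$ and $\varepsilon=\varepsilon_2$. Lemma 10, applied to $\pm(x_1-x_2)$, gives $a-2-o(1)\le d_n\le4+o(1)$. Therefore

$$d_{n+1}=d_n+a-2\operatorname{sign}d_n+\varepsilon^n+o(1),\qquad x_2^{n+1}=x_2^n+t_n(\operatorname{sign}d_n-\varepsilon^n).\tag{11}$$

Call a slot positive, zero or negative according to $d_n$. We consider only late slots, and "bounded" will mean bounded in terms of $a$. By (11), runs of positive slots have bounded length, and a nonpositive slot is followed by one with $d\ge a-o(1)$.

*Congested runs.* While link 2 is congested, $x_2$ is constant in positive slots. It falls by $t_n$ in zero slots and by $2t_n$ in negative slots. So every congested run ends, and its last slot is nonpositive. A late run starts with excess at most $(1+o(1))t_n$. It thus ends no later than its second nonpositive slot or its first negative slot. It follows that congested runs have bounded length, and that the slot after any negative slot is uncongested.

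*Stretches.* A *stretch* is a maximal sequence of negative slots $n,n+2,\dots,n+2m-2$, together with their successors. Let $q_1,\dots,q_m$ be the values of $d$ in the negative slots, and $h_1,\dots,h_m$ the values of $\varepsilon$ there. Let $q_{m+1}=d_{n+2m}$, which is nonnegative by maximality. By (11),

$$q_{i+1}=q_i+2a+h_i+o(1),$$

so $m$ is bounded. From one of these negative slots to the next, $x_2$ does not increase, because $t_n$ is nonincreasing. Hence $h_1\ge\dots\ge h_m$. Omitting $o(1)$ terms from here on, the sum of $d$ over the stretch is

$$\Sigma=\sum_{i=1}^m(2q_i+2+a+h_i).$$

There are two cases.

- Suppose $h_m=0$. The sequence $q_i$ is concave, with $q_1\ge a-2$ and $q_m\ge-2a$. So $2\sum q_i\ge m(q_1+q_m)\ge-m(2+a)$, and $\Sigma\ge\sum h_i$.
- Suppose $h_m=1$. Then all $h_i=1$, and $m\le2$. For $m=1$, we have $q_1\ge\max(a-2,-1-2a)$, so $\Sigma\ge|1-3a|$. For $m=2$, we have $\Sigma=4q_1+8+6a\ge10a$.

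Put $\gamma_0=\min(a,|1-3a|)$, which is positive by hypothesis. Group each zero slot with its successor; the sum of $d$ over such a pair is at least $a$. Stretches and these pairs are disjoint, and all remaining slots are positive. Every group has sum at least $-o(1)$. A group containing the last slot of a congested run has sum at least $\gamma_0-o(1)$.

Groups and congested runs have bounded length. So for some $\gamma_1>0$,

$$\sum_{m<n}t_md_m\ge\gamma_1\sum_{m<n}t_m\varepsilon^m-o\Big(\sum_{m<n}t_m\Big).$$

Finally, $x_1+x_2$ is bounded and has increments $t_m(a-\varepsilon^m+o(1))$. Hence $\sum_{m<n}t_m\varepsilon^m=(a+o(1))\sum_{m<n}t_m$, and the theorem follows. $\square$

**Proof of Theorem 7:** Let $a=U'(1)/\kappa\in(0,1)$. Define

$$\omega_{n+1}=\omega_n+a-\sigma_n,\qquad \sigma_n=\operatorname{sign}\omega_n .$$

Choose $\omega_0\in(a-1,a+1)$ outside a countable set, so that no $\omega_n$ is zero. The sequence stays in this interval. Also $\omega_n<0$ implies $\omega_{n+1}>0$, so $\sigma$ never has two consecutive terms $-1$.

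For $n\ge H$, put $\tau_n=\sigma_{n-H+2}$ and $x_i^n=1+\kappa\lambda\xi_i^n$, where

$$\xi_1^n=H-\tfrac32+\omega_n,\qquad \xi_i^n=H-i-\tfrac12+\sigma_{n-i+1}\quad(2\le i\le H-1),$$

$$\xi_H^n=\begin{cases}-1&\text{if }\tau_{n-1}=-1,\\ 0&\text{if }(\tau_{n-2},\tau_{n-1})=(-1,1),\\ 1&\text{if }(\tau_{n-2},\tau_{n-1})=(1,1).\end{cases}$$

For small $\lambda$, all these rates lie in $(0,2)$. We check that $\nu_i^n=\sigma_{n-i+1}$ for $1\le i\le H-1$.

- For $i=1$, $\xi_1^n-\xi_2^n=1+\omega_n-\sigma_{n-1}$. If $\sigma_{n-1}=1$, this equals $\omega_n$. Otherwise it is positive, and so is $\omega_n$.
- For $2\le i\le H-2$, $\xi_i^n-\xi_{i+1}^n=1+\sigma_{n-i+1}-\sigma_{n-i}$. This has the sign of $\sigma_{n-i+1}$, since the pair $(-1,-1)$ does not occur.
- For $i=H-1$, $\xi_{H-1}^n-\xi_H^n=\frac12+\tau_n-\xi_H^n$. This is positive if $\tau_n=1$. If $\tau_n=-1$, then $\xi_H^n\ge0$ and it is negative.

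With these indicators, (4) holds for $i<H$ by substitution. For $i=H$ it reads $\xi_H^{n+1}=\xi_H^n+\tau_n-\mathbf 1\{\xi_H^n>0\}$, which holds in each of the three cases. Thus $(x^n)_{n\ge H}$ is a trajectory of the algorithm. Since $\omega_n>-1$, we have $\xi_1^n>H-\frac52$ in every slot. $\square$
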